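# The Price of Distributing the Greedy Algorithm for Satellite Assignment with Submodular Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global greedy algorithm for satellite assignment and its distributed variant both have worst-case efficiency ratio 1/2 over all nondecreasing submodular utilities. A designer, however, usually knows the family from which the utilities come. We ask how much of the guarantee on a given family is lost by removing the coordinator, when location weights and satellite ranges are arbitrary. Define the loss of an algorithm with worst-case ratio $r$ as $1/r-1$. We prove that on every such family the distributed algorithm loses at most four times as much as the global one, and that four is best possible. The global ratio is at most 8/5 times the distributed ratio, which is also best possible. For families that allow arbitrarily many identical satellites to observe a location with vanishing returns, we give an exact formula for each ratio and determine the closure of the set of possible pairs of ratios. For square roots of additive functions, the ratios are exactly $1/(3-\sqrt2)$ and $1/\sqrt3$.

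**Keywords:** submodular maximization, greedy algorithm, distributed algorithm, efficiency ratio, satellite assignment

## 1. INTRODUCTION

In a large Earth observing constellation, every satellite must decide which location to point at. Observations of the same location overlap, so the utility of a location is naturally a submodular function of the set of its observers. The goal is to maximize the sum of these utilities.

The global greedy algorithm repeatedly selects the best remaining satellite-location pair, and therefore needs a coordinator. Qu et al. [2015] removed the coordinator. In their distributed greedy algorithm, all unassigned satellites pick their best locations at once, and each picked location keeps one of them at random. They proved that the guarantee 1/2 of Fisher et al. [1978] survives. In their simulations, where each utility is the square root of a sum of signal strengths, the two algorithms were almost indistinguishable.

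This suggests that the coordinator contributes nothing to efficiency. But 1/2 is a worst case over all submodular functions, whereas the utilities of a particular system come from a family fixed by its instruments. We therefore ask: *if the global greedy algorithm has a good guarantee on a family of utilities, how good must the guarantee of the distributed algorithm be on the same family?*

Earlier refinements of the bound 1/2 do not separate the algorithms. For utilities of curvature $c$, Conforti and Cornuéjols [1984] proved the bound $1/(1+c)$ for the global algorithm, and Qu et al. [2019] obtained the same bound with a distributed one. On the square root family this gives only 1/2. Konda et al. [2022] derived exact guarantees for one round of sequential best responses when the utility of a resource depends only on its number of users. For such utilities our two formulas coincide (Remark 1). Concave functions of additive utilities were studied by Devanur and Jain [2012] for divisible items arriving online, and by Kell and Sun [2021] with other, offline algorithms. Gharesifard and Smith [2018] measured a different cost of decentralization, which arises when agents cannot see earlier decisions. To our knowledge, the two greedy algorithms have not been compared family by family.

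**Contribution of the paper.** Let $r_G$ and $r_D$ be the worst-case ratios of the global and distributed algorithms on a family of nondecreasing submodular utilities, with arbitrary weights and ranges. We prove that
$$\frac1{r_D}-1\le 4\Big(\frac1{r_G}-1\Big),$$
and we construct families showing that 4 is best possible. In particular, $(r_G,r_D)$ can be arbitrarily close to $(4/5,1/2)$. The proof rests on formulas that involve a single location. The formula for $r_G$ is always exact. The formula for $r_D$ is exact under the crowding condition of Section 2.2, and then no rule for choosing among competing satellites improves $r_D$. We evaluate both formulas for $p$th powers of additive functions, $0<p<1$.

Some of our tools have known relatives. The single-location inequalities follow the smoothness method of Roughgarden [2015]. Layered instances that make such inequalities tight appear in load balancing (Caragiannis [2008], Bilò and Vinci [2017]). Our extremal utility averages over many scales, an idea used for ordering problems by Charikar et al. [2007] and Guruswami et al. [2008].

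Section 2 sets up the problem. Section 3 states and proves the general results, Section 4 treats power utilities, and Section 5 lists open questions.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 Problem Formulation

An instance has finite sets $\mathcal S$ of satellites and $\mathcal L$ of locations. Satellite $s$ has a nonempty range $R_s\subset\mathcal L$, and we say that it *sees* these locations. An assignment profile $A$ sends each satellite to at most one location in its range. With $S_\ell(A)$ denoting the set sent to $\ell$, the global utility is
$$U(A)=\sum_{\ell\in\mathcal L}U_\ell(S_\ell(A)).$$
Let $A^*$ be an optimal profile, and assume $U(A^*)>0$. The efficiency ratio of $A$ is $U(A)/U(A^*)$.

### 2.2 Families of Submodular Utility Functions

A *family* $\mathcal U$ is a set of nondecreasing submodular functions $u$ on finite ground sets, with $u(\emptyset)=0$, not all identically zero. We write $u(e\mid S)=u(S\cup\{e\})-u(S)$.

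In a *$\mathcal U$-instance*, every location has utility $U_\ell=c_\ell u_\ell$, with a weight $c_\ell>0$ and $u_\ell\in\mathcal U$. The satellites that see $\ell$ are identified with distinct elements of the ground set of $u_\ell$, and some elements may be left unused. In particular, a location seen by only one satellite can be given any positive value. We call such a location *private*.

**Definition 1.** A family *admits crowding* if there is a function $\varphi$ with $\varphi(1)>0$ and $\varphi(n)/n\to0$ such that the family contains $S\mapsto\varphi(|S|)$ on ground sets of every size. □

The square root family admits crowding, with $\varphi(n)=\sqrt n$.

### 2.3 The Two Greedy Algorithms

Both algorithms start from the empty profile and stop when all satellites are assigned.

* **Global greedy algorithm.** Among the pairs $(s,\ell)$ with $s$ unassigned and $\ell\in R_s$, add one of largest marginal utility. Repeat.
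* **Distributed greedy algorithm.** In each iteration, every unassigned satellite picks a location of largest marginal utility in its range. Every picked location then keeps exactly one of the satellites that picked it.

An *execution* is any way of resolving the ties and choosing the kept satellites. The *gain* of a satellite is its marginal utility when it is assigned. In both algorithms the gains sum to the final utility.

Let $r_G(\mathcal U)$ and $r_D(\mathcal U)$ be the infima of the efficiency ratio over all $\mathcal U$-instances and all executions of the respective algorithm.

## 3. THE PRICE OF DISTRIBUTING THE GREEDY ALGORITHM

### 3.1 Main Results

A *pattern* $(u,B,O)$ consists of a function $u\in\mathcal U$, a sequence $B=(b_1,\dots,b_n)$ of distinct elements with $n\ge0$, and a set $O$ of elements. It describes one location: $B$ is what the algorithm sends there, and $O$ is what the optimum sends there. The two may overlap. Put
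$$B_i=\{b_1,\dots,b_i\},\qquad \gamma_i=u(b_i\mid B_{i-1}),\qquad \gamma_{n+1}=0.$$
The pattern is *greedy* if $\gamma_i\ge u(b_j\mid B_{i-1})$ whenever $i\le j\le n$. In that case $\gamma_1\ge\dots\ge\gamma_n$.

Each $o\in O$ receives a *charge* $\chi(o)$, which will be a lower bound on its gain. If $o=b_i$, then $\chi(o)=\gamma_i$. For $o\notin B$ there are two versions.

* The *D-charge* is $\chi(o)=u(o\mid B)$.
* The *G-charge* is the least $\chi(o)\ge0$ such that
$$u(o\mid B_{i-1})\le\max\{\gamma_i,\chi(o)\}\qquad(1\le i\le n+1).\tag{1}$$

Write $V=u(B)$, $P=u(O)$ and $C=\sum_{o\in O}\chi(o)$. For $x,y\ge0$, consider the inequality
$$P\le xV+(1+y)C.\tag{2}$$
The pair $(x,y)$ is *D-valid* if (2) holds for all patterns with D-charges. It is *G-valid* if (2) holds for all greedy patterns with G-charges. Let $\lambda_D$ and $\lambda_G$ be the infima of $x+y$ over the D-valid and the G-valid pairs.

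**Remark 1.** By submodularity and monotonicity, $(1,0)$ is D-valid. The case $i=n+1$ of (1) shows that G-charges are at least D-charges. Hence
$$\lambda_G\le\lambda_D\le1.\tag{3}$$
If $u(S)$ depends only on $|S|$, then every pattern of $u$ is greedy and its two charges agree.

**Theorem 1.** For every family,
$$r_G=\frac1{1+\lambda_G},\qquad r_D\ge\frac1{1+\lambda_D}.$$
If the family admits crowding, the second relation is also an equality. In that case, for every $\epsilon>0$ there is an instance on which *every* execution of the distributed algorithm has efficiency ratio at most $r_D+\epsilon$. □

**Theorem 2.** For every family,
$$r_D\ge\max\Big\{\frac12,\ \frac{r_G}{4-3r_G}\Big\}.\tag{4}$$
Over the families that admit crowding, the closure of the set of pairs $(r_G,r_D)$ is exactly the region given by (4) and $r_D\le r_G\le1$. In particular, the supremum of $r_G/r_D$ over all families is $8/5$. □

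**Remark 2.** Under crowding, $r_D$ is also the worst-case *expected* ratio, for the uniform lottery or any other rule that keeps one satellite per picked location. By comparison, the tightness example of Qu et al. [2015] is bad for only one outcome of the lottery, and its expected ratio tends to 3/4.

### 3.2 Proof of Theorem 1

**Proof of the bounds.**

**Lemma 1.** Let $X\in\{G,D\}$. If $(x,y)$ is $X$-valid, then $r_X\ge1/(1+x+y)$.

*Proof.* Fix an execution with output $A$. At location $\ell$, let $B$ list $S_\ell(A)$ in order of arrival, and let $O=S_\ell(A^*)$. Since (2) is homogeneous, we may take $u=U_\ell$. Satellites join a location one at a time, so $\gamma_i$ is the gain of $b_i$. For the global algorithm the pattern is greedy.

We claim that the charge of $o\in O$ is at most its gain $g_o$. This is clear if $o\in B$, so let $o\notin B$. When $o$ was assigned, $\ell$ held a subset of $B$. Hence $u(o\mid B)\le g_o$, which proves the claim for $X=D$.

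For $X=G$ we must also check (1) for $i\le n$, with $g_o$ in place of $\chi(o)$. If $o$ was unassigned when $b_i$ was chosen, then $u(o\mid B_{i-1})\le\gamma_i$. Otherwise $o$ was assigned while $\ell$ held a subset of $B_{i-1}$, and $u(o\mid B_{i-1})\le g_o$.

The charges at all locations therefore sum to at most $U(A)$. Summing (2) over the locations gives $U(A^*)\le(1+x+y)U(A)$. □

**Proof of the tightness of the bounds.** If $\lambda_X=0$ there is nothing left to prove. Otherwise we build bad instances from patterns.

A *plan* is an ordering of the satellites together with a location for each. The *planned gains* are the marginal utilities obtained by assigning the satellites in this order. A plan is *strict* if each planned gain is positive and is strictly larger than the marginal utility, at that moment, of every other location in the satellite's range.

**Lemma 2.** Let $X\in\{G,D\}$ and $0<\lambda<\lambda_X$. There is a $\mathcal U$-instance with a plan whose profile $A$ satisfies $U(A^*)>(1+\lambda)U(A)$. For $X=G$ the plan is an execution of the global algorithm. For $X=D$ it is strict.

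*Proof. Step 1: a mixture of patterns.* For each $x\in[0,\lambda]$, the pair $(x,\lambda-x)$ is not valid. So some pattern, greedy if $X=G$, has
$$P-C-xV-(\lambda-x)C>0.$$
By compactness, finitely many patterns suffice for all $x$. The expression is affine in $x$, so the minimax theorem gives a convex combination of these patterns that makes it positive on all of $[0,\lambda]$. We may take the coefficients $a_\pi$ rational. Let $P,V,C$ now denote the weighted averages. The endpoints $x=0$ and $x=\lambda$ give
$$P-C>\lambda\max\{V,C\}.\tag{5}$$

Delete from each sequence $B$ its elements of zero gain. By submodularity this changes neither $u(B)$ nor any remaining gain or charge. (In a greedy pattern the deleted elements form a suffix, and they satisfy (1) with charge 0.) Then raise the charges on $O\setminus B$ slightly, so that they are positive and (5) still holds.

Let $\alpha$ be the average total gain of $B\setminus O$, and $\beta$ the average total charge of $O\setminus B$. Gains and charges agree on $B\cap O$, so
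$$V-\alpha=C-\beta.\tag{6}$$

*Step 2: the instance.* Fix a rational $\tau>1$ and a positive integer $K$. For every pattern $\pi$ and all $t,k\in\{1,\dots,K\}$, create $\nu a_\pi\tau^k$ locations in *layer* $t$, each with utility $\tau^{-k}u_\pi$. Here $\nu>0$ is chosen to make all these numbers integers. Gains and charges at these locations are also scaled by $\tau^{-k}$.

At each such location, every element of $B\cup O$ is played by a new satellite.

* A satellite in $B\cap O$ sees nothing else.
* A satellite in $B\setminus O$ with gain $\gamma$ also sees a private location of value $\gamma/\tau$. Call it a *B-satellite*.
* A satellite in $O\setminus B$ with charge $\chi$ also sees a private location of value $\tau\chi$. Call it an *O-satellite*.

Profile $A$ puts $B$ on each pattern location and sends the O-satellites to their private locations. Profile $A'$ puts $O$ on each pattern location and sends the B-satellites to theirs. Thus
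$$U(A)=\nu K^2(V+\tau\beta),\qquad U(A')=\nu K^2(P+\alpha/\tau).$$

*Step 3: merging satellites.* Say that a number has *class* $h$ if it lies in $(\tau^{-h-1},\tau^{-h}]$. For each $t<K$ and each $h$, form as many disjoint pairs as possible, each consisting of

* an O-satellite of layer $t$ whose charge $\chi$ has class $h+1$, and
* a B-satellite of layer $t+1$ whose gain $\gamma$ has class $h$.

In each pair, $\chi<\gamma<\tau^2\chi$. Identify the two satellites and delete their private locations. The merged satellite plays its part in $B$ under $A$, and its part in $O$ under $A'$. A merger lowers $U(A)$ by $\tau\chi$ and lowers $U(A')$ by $\gamma/\tau<\tau\chi$. Hence
$$\frac{U(A')-U(A)}{\nu K^2}\ge P+\frac\alpha\tau-V-\tau\beta.\tag{7}$$

Each element of a pattern falls into a given class for exactly one integer $k$. So for every $t<K$ and all but $O(1)$ values of $h\in\{1,\dots,K\}$, the two groups being paired have total charge $\nu\beta$ and total gain $\nu\alpha$. The implied constant does not depend on $K$. One of the groups is exhausted, so the merged charge is at least $\nu\min\{\beta,\alpha/\tau^2\}$. Therefore
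$$\frac{U(A)}{\nu K^2}\le V+\tau\beta-\tau\big(1-O(1/K)\big)\min\{\beta,\alpha/\tau^2\}.\tag{8}$$
Let $K\to\infty$ and then $\tau\to1$. By (6), the right sides of (7) and (8) tend to $P-C$ and $\max\{V,C\}$. By (5), suitable $\tau$ and $K$ give $U(A')>(1+\lambda)U(A)$.

*Step 4: the order.* For $X=D$, process the layers in increasing order. Within a layer, first fill each pattern location in the order of its sequence $B$, and then assign the unmerged O-satellites.

A satellite has at most one alternative to its planned location. The alternative may be a private location, worth less than the planned gain. Otherwise it is a pattern location that already holds $B$. That location offers at most $\chi$, which is again less than the planned gain. So the plan is strict.

For $X=G$, order the satellites by nonincreasing planned gain, respecting each sequence $B$. Suppose the next planned gain is $g$. All unassigned satellites have planned gain at most $g$, so no private location offers them more than $g$.

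A pattern location currently holding $B_{i-1}$ has $\gamma_i\le g$. It offers at most $\gamma_i$ to the remaining members of $B$, because the pattern is greedy. By (1), it offers an unassigned $o\in O\setminus B$ at most $\max\{\gamma_i,\chi(o)\}$, and $\chi(o)$ is less than the planned gain of $o$. So no available pair offers more than $g$, and the plan is an execution. □

Lemmas 1 and 2 determine $r_G$. For $r_D$ it remains to force the order of a strict plan, whoever wins the conflicts. We use the fact that one attractive location can occupy arbitrarily many satellites for an iteration while keeping only one of them.

**Lemma 3.** Let $\mathcal U$ admit crowding, and let $A$ be the profile of a strict plan in a $\mathcal U$-instance. For every $\epsilon>0$, there is a $\mathcal U$-instance on which every execution of the distributed algorithm has efficiency ratio at most $U(A)/U(A^*)+\epsilon$.

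*Proof.* Let $s_1,\dots,s_N$ be the order of the plan and $g>0$ its smallest gain. Choose $c$ such that $c\varphi(1)$ exceeds every value $U_\ell(\{s\})$. Since $\varphi$ is concave and $\varphi(n)/n\to0$, there is an $m\ge1$ with
$$2c\,(\varphi(m+1)-\varphi(m))<g.$$
Put $T_1=0$ and $T_{j+1}=(m+1)T_j+1$.

Take $n$ disjoint copies of the instance. For each $j\le N$, add $T_j$ new locations, called the *gates* of $s_j$, seen exactly by the $n$ copies of $s_j$. Their utilities are $c'\varphi(|S|)$, with distinct weights $c'\in[c,2c]$. A gate is *full* once it holds $m$ satellites. A full gate offers less than $g$.

Among the empty gates of $s_j$, only the heaviest can be picked. Hence at most one of them becomes nonempty per iteration. It follows that in each of the iterations $1,\dots,T_j$ an empty gate is available, so every unassigned copy of $s_j$ picks a gate that is not full.

Call a copy of the instance *intact* as long as none of its satellites has been kept by a gate. We claim that after iteration $T_j$, in every intact copy, $s_1,\dots,s_{j-1}$ are at their planned locations and the other satellites are unassigned. This is trivial for $j=1$.

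Assume the claim for $j$, and follow a copy through iterations $T_j+1,\dots,T_{j+1}$ while it remains intact. Its satellites after $s_j$ pick only gates. While $s_j$ is unassigned, strictness leaves two possibilities:

1. It picks its planned location. It has no competitor there and is kept.
2. It picks a gate that is not full, and that gate receives some satellite.

The second possibility can occur at most $mT_j$ times, and there are $mT_j+1$ iterations. This proves the claim for $j+1$.

The argument also shows that a copy stops being intact only through a gate that is not full. This happens to at most $m\sum_{j\le N}T_j$ copies, a number independent of $n$. The original locations contribute at most $U(A^*)$ in each such copy, and exactly $U(A)$ in every other copy. The gates contribute at most $2c\varphi(n)\sum_{j\le N}T_j=o(n)$.

Every execution thus has utility at most $nU(A)+o(n)$, while the optimum is at least $nU(A^*)$. □

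Lemmas 1–3 prove Theorem 1.

**Remark 3.** Lemmas 1 and 2 with $X=D$ apply unchanged to the locally greedy algorithm of Fisher et al. [1978], which processes the satellites one at a time in an arbitrary order. Its worst-case ratio is therefore $1/(1+\lambda_D)$ on every family, and Theorem 2 holds for it as well.

### 3.3 Proof of Theorem 2

**Proof of the bound.** By Theorem 1 and (3), inequality (4) follows from the next lemma.

**Lemma 4.** $\lambda_D\le4\lambda_G$.

*Proof.* Let $(x,y)$ be G-valid and put $z=2x+y$. We show that $(z,z)$ is D-valid, which suffices because $2z\le4(x+y)$.

Take any pattern $(u,B,O)$. Let $C_{\rm in}$ and $C_{\rm out}$ be the total D-charges of $O\cap B$ and $O\setminus B$.

Order $W=B\cup O$ by repeatedly taking an element of largest marginal value. Then $(u,W,O)$ and $(u,W,B\setminus O)$ are greedy patterns. The sets $O$ and $B\setminus O$ partition $W$, so the total charges of these two patterns sum to $u(W)$. Adding (2) for the two patterns gives
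$$u(O)+u(B\setminus O)\le(1+z)\,u(W).$$
Submodularity gives $u(W)\le V+C_{\rm out}$. In terms of the original sequence $B$, it also gives
$$u(B\setminus O)\ge\sum_{b_i\notin O}\gamma_i=V-C_{\rm in}.$$
Hence $P\le(1+z)(V+C_{\rm out})-V+C_{\rm in}\le zV+(1+z)C$. □

**Proof of the tightness of the bound.** We need a utility on which one order of arrival does much harm, while no greedy order of any subset does.

The construction has plain elements, which only fill shared capacity, and premium elements, which fill the same capacity and also earn a bonus. The harmful order places all plain elements first. We give the elements widely different sizes, so that every greedy order sweeps through both kinds together. We then average over many scales, so that any subset is spread almost evenly within a typical block.

If a subset has even density $\sigma>1$ in a block of unit capacity, the sweep exhausts the capacity with a fraction $1-1/\sigma$ of the block still to come. The constant 4 arises from the inequality $1-1/\sigma\le\sigma/4$.

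**Lemma 5.** For every $\kappa\in(0,1)$ and $\epsilon>0$, there is a nondecreasing submodular function $u$ with $u(\emptyset)=0$ such that, for the family $\{u\}$:

(a) $(\kappa,0)$ is D-valid, and $\lambda_D=\kappa$;

(b) $(\kappa/4+\epsilon,\epsilon)$ is G-valid.

*Proof.* Fix integers $m\ge2$, $J\ge1$ and $\Lambda\ge2/(1-\kappa)$, and put $L=m^J$. The ground set has *levels* $1,\dots,L$. Level $i$ consists of $\Lambda^i$ plain and $\Lambda^i$ premium elements, each of mass $1/(L\Lambda^i)$. Let $Y$ and $Z$ be the sets of plain and premium elements, and let $\mu$ denote mass. Then $\mu(Y)=\mu(Z)=1$.

For $0\le j\le J$, let $\mathcal P_j$ partition the levels into $m^j$ consecutive blocks of equal length. For $I\in\mathcal P_j$, put $|I|=m^{-j}$, and let $\mu_I(S)$ be the mass of $S$ in the levels of $I$. The *density* $\mu_I(S)/|I|$ lies in $[0,2]$. Define
$$v(S)=\frac1J\sum_{j=0}^{J-1}\sum_{I\in\mathcal P_j}\min\{|I|,\mu_I(S)\},$$
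$$u(S)=(1-\kappa)\mu(S)+\kappa\,\mu(S\cap Z)+\kappa\,v(S).$$
Both functions are nondecreasing and submodular. Since $\mu_I(Y)=|I|$, we have $\mu(S\cap Y)\le v(S)\le\mu(S)$. Therefore
$$v(S)\le\mu(S)\le u(S).\tag{9}$$
Moreover, for $e\notin S$,
$$(1-\kappa)\mu(e)\le u(e\mid S)<2\mu(e).\tag{10}$$

*Part (a).* The additive terms of $u$ cancel in $P-C$. Applying the D-valid pair $(1,0)$ to $v$ and using (9) gives
$$P-C\le\kappa\,v(B)\le\kappa V.$$
The pattern $B=Y$, $O=Z$ has $V=C=1$ and $P=1+\kappa$. It forces $x+y\ge\kappa$.

*Part (b).* Take a greedy pattern $(u,B,O)$. By (10) and the choice of $\Lambda$, every marginal value of an element exceeds every marginal value of an element in a later level. Hence $B$ lists its elements in order of level.

For $o\in O$ of level $i$, we claim that $\chi(o)\ge u(o\mid S)$ for some $S\subset B\setminus\{o\}$ contained in levels $1,\dots,i$. This is immediate if $o\in B$. Otherwise let $b_h$ be the first element of $B$ in a level later than $i$, with $h=n+1$ if there is none. Then $u(o\mid B_{h-1})>\gamma_h$, so (1) gives $\chi(o)\ge u(o\mid B_{h-1})$.

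Fix $j<J$ and $I\in\mathcal P_j$, with children $I_1,\dots,I_m\in\mathcal P_{j+1}$ in order. Let $\sigma_k$ and $\omega_k$ be the densities of $B$ and $O$ in $I_k$. Let $\sigma,\omega$ be their means over $k$, and $\delta,\delta'$ their standard deviations. Call $I_k$ *open* if
$$\sigma_1+\dots+\sigma_k\le m-1.$$
The open children form a prefix $I_1,\dots,I_{k_0}$, possibly empty.

If $o$ lies in an open child, then the set $S$ of the claim has $\mu_I(S)\le(1-1/m)|I|$. Also $\mu(o)\le1/L\le|I|/m$. So adding $o$ to $S$ raises the term $\min\{|I|,\mu_I(\cdot)\}$ by the full mass $\mu(o)$. Consequently
$$P-C\le\frac\kappa J\sum_{j=0}^{J-1}\sum_{I\in\mathcal P_j}|I|\,e_I,\qquad e_I:=\min\{1,\omega\}-\frac1m\sum_{k\le k_0}\omega_k.\tag{11}$$

We next show that
$$e_I\le\Big(\frac14+\frac{16}m\Big)\sigma+m(\delta^2+\delta'^2).\tag{12}$$
If $k_0=m$, then $e_I\le0$. Otherwise put $\theta=k_0/m$. The mean absolute deviation is at most the standard deviation, so
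$$e_I\le\min\{1,\omega\}-\theta\omega+\delta'\le1-\theta+\delta'.$$
The child $I_{k_0+1}$ is not open. This gives $\sigma>1-1/m\ge1/2$, and also
$$(k_0+1)\sigma+m\delta>m-1.$$
Since $\sigma\le2$, it follows that $\theta\sigma>1-3/m-\delta$. Hence
$$1-\theta\le1-\frac1\sigma+\frac6m+2\delta\le\frac\sigma4+\frac6m+2\delta,$$
where the last step is $(\sigma-2)^2\ge0$. The bounds $2\delta\le1/m+m\delta^2$, $\delta'\le1/m+m\delta'^2$ and $8/m\le16\sigma/m$ now give (12).

It remains to sum (12) over the blocks, which we indicate by subscripts. For each $j$ we have $\sum_{I\in\mathcal P_j}|I|\sigma_I=\mu(B)$. Put $Q_j=\sum_{I\in\mathcal P_j}\mu_I(B)^2/|I|$. Then
$$\sum_{I\in\mathcal P_j}|I|\delta_I^2=Q_{j+1}-Q_j.$$
These terms telescope to at most $Q_J\le2\mu(B)$. Likewise, the terms in $\delta'^2$ sum to at most $2\mu(O)$. By (11),
$$P-C\le\kappa\Big(\frac14+\frac{16}m+\frac{2m}J\Big)\mu(B)+\frac{2m\kappa}J\,\mu(O).$$
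Finally, $\mu(B)\le V$ by (9), and $(1-\kappa)\mu(O)\le C$ by (10). Taking $m$ large and then $J$ large proves (b). □

We can now finish the proof of Theorem 2. For families that admit crowding, Theorem 1 translates the claimed region into
$$0\le\lambda_D/4\le\lambda_G\le\lambda_D\le1.$$
Every such family lies in this region, by (3) and Lemma 4.

Conversely, fix $\kappa\in(0,1)$ and $a\in[\kappa/4,\kappa]$. Choose $p\in(0,1)$ with $2-2^p=a$. Let $\mathcal U$ consist of the function of Lemma 5 and the functions $S\mapsto|S|^p$ on all finite sets. This family admits crowding.

Lemma 6 in Section 4, which is proved directly, shows that $(a,0)$ is G-valid for the functions $|S|^p$ and that they force $\lambda_G\ge a$. By Remark 1, $(a,0)$ is also D-valid for them. Increasing either coordinate preserves validity. Hence $\mathcal U$ has
$$\lambda_D=\kappa,\qquad a\le\lambda_G\le a+2\epsilon.$$
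These pairs are dense in the region.

Lastly, (4) gives $r_G/r_D\le\min\{2r_G,\,4-3r_G\}\le8/5$. The value $8/5$ is approached as $(r_G,r_D)\to(4/5,1/2)$. □

## 4. CASE STUDY

For $0<p<1$, let $\mathcal U_p$ be the family of all functions
$$u(S)=w(S)^p,\qquad w(S)=\sum_{e\in S}w_e,\qquad w_e>0.$$
It admits crowding. The utilities simulated by Qu et al. [2015] belong to $\mathcal U_{1/2}$.

**Theorem 3.** For $0<p<1$,
$$r_G(\mathcal U_p)=\frac1{3-2^p},\qquad r_D(\mathcal U_p)=\big(2^{1/p}-1\big)^{-p}.$$
For $p=1/2$ these are $1/(3-\sqrt2)\approx0.6306$ and $1/\sqrt3\approx0.5774$. □

By Theorem 1, it suffices to compute $\lambda_G$ and $\lambda_D$. For a pattern, put
$$h(z)=(w(B)+z)^p-w(B)^p.$$
This function is concave and $h(0)=0$. Both kinds of charge satisfy
$$\chi(o)\ge h(w_o).\tag{13}$$
Indeed, for $o\notin B$ the right side is $u(o\mid B)$. For $o\in B$, concavity gives $\chi(o)\ge w(B)^p-(w(B)-w_o)^p\ge h(w_o)$.

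**Lemma 6.** The pair $(2-2^p,0)$ is G-valid for $\mathcal U_p$. Every pair that is G-valid for the functions $|S|^p$ has $x+y\ge2-2^p$.

*Proof.* Put $\eta=2^p-1$. Suppose that $o\in O$ has $w_o>w(B)$. Then $o\notin B$ and $u(\{o\})>\gamma_1$, so (1) gives $\chi(o)\ge u(\{o\})$. Removing $o$ from $O$ therefore does not decrease $P-C$. Remove all such elements.

If $B$ is empty, nothing remains and $P-C=0$. Otherwise rescale so that $w(B)=1$. Then $V=1$, $h(1)=\eta$, and all weights in $O$ are at most 1. Write $w(O)=k+\xi$, with $k$ an integer and $0\le\xi<1$. By (13) and the concavity of $h$,
$$C\ge k\eta+h(\xi).$$
If $k=0$, then $P-C\le\xi^p-h(\xi)\le1-\eta$, because $z^p-h(z)$ is increasing. If $k\ge1$, concavity gives
$$P=(k+\xi)^p\le1+(k-1)\eta+h(\xi),$$
and again $P-C\le1-\eta=2-2^p$.

For the second statement, let $B$ and $O$ be different single elements of weight 1. Then $V=P=1$ and $C=\eta$. So (2) gives $x+y\ge x+\eta y\ge1-\eta$. □

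**Lemma 7.** For $\mathcal U_p$, we have $1+\lambda_D=T$, where $T=(2^{1/p}-1)^p$.

*Proof.* Put $q=1/p$, so that $1+T^q=2^q$. By (13) and the subadditivity of $h$, we have $C\ge h(w(O))$. Together with Hölder's inequality, this gives
$$V+C\ge(V^q+P^q)^{1/q}\ge\frac{V+T^{q-1}P}{2^{q-1}}.$$
Thus (2) holds with
$$x=\frac{2^{q-1}-1}{T^{q-1}},\qquad 1+y=\Big(\frac2T\Big)^{q-1}.$$
Here $x,y\ge0$, since $q>1$ and $T<2$. Also $1+x+y=(2^q-1)/T^{q-1}=T$.

Conversely, let $B$ be one element of weight 1 and let $O$ be another of weight $2^q-1$. Then $V=C=1$ and $P=T$, which forces $1+x+y\ge T$. □

Lemmas 6 and 7 prove Theorem 3. They also identify what the coordinator achieves here: it prevents a weak observer from occupying a location while a stronger one is still waiting.

**Remark 4.** Both constants for $p=1/2$ remain exact if the weights must have the inverse square form $w_\ell/d(s,\ell)^2$ of Qu et al. [2015], provided that positions and ranges are arbitrary. Apply Lemmas 2 and 3 to the two-element patterns above, and fix two points $z_0,z_1$. Place the B-satellites of layer $t$ at $z_{t\bmod2}$ and its O-satellites at the other point. This is consistent with the mergers. Each pattern location can be placed between the two points so that its two weights have the required ratio. Each gate and each private location is seen from only one of the points.

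## 5. CONCLUSION

On any family of nondecreasing submodular utilities, with arbitrary weights and ranges, removing the coordinator from the greedy algorithm multiplies the worst-case loss $1/r-1$ by at most four, and this constant is sharp. For families that admit crowding, both guarantees are determined by inequalities at a single location. They differ for the square root utility.

Three questions remain open: i) what is the exact distributed ratio for families without crowding, where the lottery may matter; ii) what replaces the constant four if all utilities must be coverage functions; iii) what are the exact ratios for the square root utility when ranges are determined by line of sight alone?
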